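\documentclass{article}
\usepackage[numbers]{natbib}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\nil}{\mathcal{J}}
\newcommand{\opt}{\mathcal{E}}
\newcommand{\gd}{\mathcal{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{With Separate Input and Label Tokens, $L$ Layers of Linear Self-Attention Provably Learn from Only $\Theta(\min\{n,9^L\})$ Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One layer of linear self-attention, optimized for in-context linear regression, performs a step of gradient descent (GD) on its $n$ examples \citep{mahankali}. This result stores each input and its label in the same token. We ask what the same attention mechanism can do when they occupy consecutive tokens, as in an ordinary prompt. First, we show that at any fixed signal-to-noise ratio, the optimal loss at depth $L\ge2$ equals the loss of one GD step on $\Theta(\min\{n,9^L\})$ examples. The lower bound allows arbitrary width, head count, weights and token embeddings. Thus every fixed depth has an error floor, and $\log_9 n\pm O(1)$ layers are necessary and sufficient to recover the sample efficiency of one layer on merged tokens. Next, we show that the same law governs learning the linear part of a \emph{nonlinear} target, such as a random neural network. Finally, for a task whose label depends jointly on $q$ input tokens, the effective number of examples is $\Theta(n\min\{1,9^L/n\}^q)$. For $q\ge2$ this tends to zero as $n$ grows: a long enough context erases all in-context learning, even if the weights are optimized for that context length.
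\end{abstract}

\section{Introduction}

Transformers can be trained to solve a regression problem presented in their prompt \citep{garg,akyurek}. The best understood case is a single layer of linear self-attention, which was observed to implement one step of GD \citep{vonoswald}. Mahankali, Hashimoto and Ma \citep{mahankali} proved that this algorithm globally minimizes the pre-training loss, as did \citep{ahn,zhang}. They also proved that it remains optimal for a broad class of nonlinear targets.

The experiments of \citep{garg,akyurek} present the prompt as $x_1,y_1,x_2,y_2,\ldots$, with one item per token. The theorems just mentioned merge $x_i$ and $y_i$ into one token, and a footnote in \citep{mahankali} describes this as a simplification of the analysis. We ask how much the merging is worth.

The question is especially natural for the layer of \citep{mahankali}, in which each token attends to its predecessors. The order of the tokens determines which label belongs to which input, and a stack of these layers can compute positions by counting. One might therefore expect a few extra layers to do the merging. The usual degree bound of $3^L$ for $L$ layers \citep{levine,sun} gives no obstruction, since the GD prediction is only cubic in the data.

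\textbf{Contributions.} We show that no fixed number of layers suffices, and we determine what each depth achieves up to constant factors in the sample size.

In Section~\ref{sec:linear} we keep the data distribution of \citep{mahankali} and separate the tokens. The optimal loss at depth $L$ is that of one GD step on $\Theta(\min\{n,9^L\})$ examples. This order is attained by the predictor
\begin{equation}\label{eq:filtered}
\hat y=\eta\,G^\top x_{n+1},\qquad G=\sum_{1\le i\le j\le n}\kappa(j-i)\,y_jx_i ,
\end{equation}
where $\kappa$ is an explicit polynomial with $\kappa(0)=1$. This is a GD step in which each label is also paired, with small weights, with the wrong inputs. Our main work is to show that no other use of the $L$ layers does substantially better.

Section~\ref{sec:nonlinear} proves the same law for rotation-invariant families of nonlinear targets. Section~\ref{sec:several} spreads the input itself over several tokens. There the optimal loss is not monotone in the context length: the effective sample size peaks at $n\asymp9^L$ and then decays to zero.

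\textbf{Related Works.} The closest work is that of Xing et al.\ \citep{xing}, who study separate tokens with softmax attention. They show that one layer fails under a restricted parameterization. They also give two-layer constructions, with prediction error of order $\sqrt{d/\log n}$ without positional encodings and squared error $O(d/n)$ with orthogonal ones. A merging layer based on positional encodings already appears in \citep{vonoswald}. These constructions use normalization or positional encodings, which the layer of \citep{mahankali} does not have, and they give no lower bound beyond one layer.

Ding et al.\ \citep{ding} show that causal linear attention is suboptimal on merged tokens for a particular choice of weights. Arda et al.\ \citep{arda} derive an error floor from a finite attention window, whereas each of our tokens sees its whole past. Arora et al.\ \citep{arora} observe empirically that linear attention handles local token shifts poorly, and supplement it with local operations. Our results quantify the statistical price of omitting them. For linear attention with nonlinear targets and merged tokens, see also \citep{sun,letey}.

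Several of our tools are borrowed. The algebra in Lemma~\ref{lem:order} is that of the iterated-sums signature \citep{diehl}, and signatures have been used to analyze state-space models \citep{cirone}. Lemma~\ref{lem:rotation} is a van Trees argument \citep{gill} on the rotation group. Restricting such a bound to a class of polynomials is in the spirit of \citep{schramm}. Lemma~\ref{lem:cost} uses Markov's polynomial inequality, as in \citep{nisan}, to prove a discrete analogue of a trace inequality on simplices \citep{warburton}.

\section{Setup}\label{sec:setup}

\textbf{Data Distribution.} Let $d\ge2$ and $\sigma>0$. Each prompt has its own $w\sim\calN(0,I_d)$. Its examples are $x_i\sim\calN(0,I_d)$ and $y_i=w^\top x_i+\epsilon_i$, with $\epsilon_i\sim\calN(0,\sigma^2)$ and all draws independent. The transformer reads the $2n+1$ tokens $x_1,y_1,\ldots,x_n,y_n,x_{n+1}$. The first $2n$ form the \emph{context} and the last is the \emph{query}.

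\textbf{Multi-Layer Transformer with Linear Self-Attention.} Each type of token (input, label, query) has an embedding map into a common Euclidean space. These maps may be any measurable functions of polynomial growth, so they can mark the type of a token or apply an MLP to it. They do not depend on the position. A layer updates the state $h_t$ at position $t$ by
\begin{equation}\label{eq:layer}
h_t\ \leftarrow\ h_t+\sum_{\text{heads}}\ \sum_{t'<t}(W_Vh_{t'})\,(h_{t'}^\top W_K^\top W_Qh_t).
\end{equation}
This is the layer of \citep{mahankali}, with a residual connection and several heads. Each head of each layer has its own matrices. The prediction $\hat y$ is a linear functional of the last token's state after $L$ layers.

\textbf{Loss Function.} We study the optimal excess loss
\[
\opt(n,L)=\inf\ \E(\hat y-y_{n+1})^2-\sigma^2 .
\]
The infimum is over all widths, head counts, embeddings and weights, which may depend on $n$. Our benchmark is the excess loss of one optimally tuned GD step on $N$ examples,
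\[
\gd(N)=\frac{d}{1+N/(d+1+\sigma^2)} ,
\]
which we use for all real $N\ge0$. By \citep[Theorem 1]{mahankali} and \eqref{eq:risk} below, the optimal one-layer model of that paper has excess loss $\gd(n)$ on merged tokens.

Define the \emph{effective linear predictor} $u=\E[\hat y\,x_{n+1}\mid\text{context}]$. Bessel's inequality in $x_{n+1}$ shows that the excess loss is at least $\E\|u-w\|^2$, with equality if $\hat y=u^\top x_{n+1}$.

\textbf{Additional Notation.} We write $L_0^2(p)$ for the mean-zero functions in $L^2(p)$. Its tensor power $L_0^2(p)^{\otimes k}$ consists of the functions in $L^2(p^k)$ that have mean zero in each argument separately. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences.

\section{Main Result for Linear Models}\label{sec:linear}

\begin{theorem}[Optimal Loss with Separate Tokens]\label{thm:main}
For all $n\ge1$, $L\ge2$, $d\ge2$ and $\sigma>0$, with $N=\min\{n,9^L\}$,
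\[
\gd\big(C(1+d/\sigma^2)^6N\big)\ \le\ \opt(n,L)\ \le\ \gd(cN).
\]
The upper bound is achieved by a transformer that implements \eqref{eq:filtered}, with at most two heads per layer and width $2d+O(3^L)$.
\end{theorem}

In particular, $\inf_n\opt(n,L)>0$ for every $L$, $d$ and $\sigma$. When the signal-to-noise ratio $d/\sigma^2$ is bounded, the two sample sizes agree up to a factor independent of $n$, $d$ and $L$. The theorem also covers $x_i\sim\calN(0,\Sigma)$ with $w\sim\calN(0,\Sigma^{-1})$, because the change of variables in \citep[Section 4]{mahankali} can be absorbed into the embedding.

We begin with the construction. It uses the following filter.

\begin{lemma}\label{lem:filter}
For integers $n\ge1$ and $m\ge0$, there is a polynomial $\kappa$ of degree at most $m$ with $\kappa(0)=1$ such that $W=\sum_{l=0}^{n-1}(n-l)\kappa(l)^2$ satisfies
\[
\frac{n^2}{W}=n\Big(1-\prod_{i=1}^{m+1}\frac{n-i}{n+i}\Big)\ \ge\ \frac12\min\{n,(m+1)^2\}.
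\]
\end{lemma}

Embed the inputs and the query as $(x,0,1)$ and the labels as $(0,y,1)$, padded with zeros. Every head writes to unused coordinates. Suppose some coordinates of $h_t$ form a basis of the polynomials in $t$ of degree at most $k$. Initially this holds with $k=0$. Use two heads:
\begin{itemize}
\item The first has attention score $(t')^k$ and values $(t')^a$ for $0\le a\le k$. Its outputs have degrees $k+1,\ldots,2k+1$.
\item The second has score $(t')^kt^k$ and values $(t')^a$ for $1\le a\le k$. Its outputs have degrees $2k+2,\ldots,3k+1$.
\end{itemize}
After $L-2$ such layers we have all polynomials of degree at most $m=(3^{L-2}-1)/2$.

Layer $L-1$ uses the score $\kappa((t-t'-1)/2)$ and takes the $x$-block as its value. At the token $y_j$ it writes $\sum_{i\le j}\kappa(j-i)x_i$. Layer $L$ uses this vector as key, the $x$-block as query, and $\eta$ times the $y$-coordinate as value. Its output at the last token is \eqref{eq:filtered}.

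To compute the loss, condition on $w$. The terms $y_jx_i$ with $i<j$ are orthogonal to one another and to the terms $y_lx_l$. Indeed, each such inner product contains a centered factor whose example occurs nowhere else in it. Also $\E[y_l^2\|x_l\|^2\mid w]=(d+2)\|w\|^2+d\sigma^2$. Hence $\E\,w^\top G=nd$ and $\E\|G\|^2=d\,[n(n+1)+(d+\sigma^2)W]$, so
\begin{equation}\label{eq:risk}
\min_\eta\E\|\eta G-w\|^2=d-\frac{d}{1+1/n+(d+\sigma^2)W/n^2}\ \le\ \gd(n^2/W).
\end{equation}
The last step uses $W\ge n$, and is an equality for ordinary GD, where $W=n$. Lemma~\ref{lem:filter} now gives the upper bound in Theorem~\ref{thm:main} with $c=1/648$.

We turn to the lower bound. For later use, let an example $z=(z^1,\ldots,z^r)$ consist of $r$ tokens. In this section $r=2$ and $z=(x,y)$. We say that a statistic $F$ of the context has \emph{order $D$} if
\begin{equation}\label{eq:order}
F=\ell\big(P(z_1)\cdots P(z_n)\big),\qquad P(z)=P_1(z^1)\cdots P_r(z^r).
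\end{equation}
Here the products are taken in a finite-dimensional associative algebra $\alg=\R1\oplus\nil$, where $\nil$ is an ideal with $\nil^{D+1}=0$. The maps $P_l$ have polynomial growth and take values in $1+\nil$, and $\ell$ is a linear functional. Every element of $1+\nil$ is invertible.

\begin{lemma}\label{lem:order}
For an $L$-layer transformer, every linear functional of $u$ has order $D=(3^L-1)/2$.
\end{lemma}

\begin{proof}
Let $h^0_t$ be the embedded tokens. Say that a function of the position $t$ has length $k$ if it is a finite linear combination, with coefficients independent of $t$, of expressions
\[
\phi_0(h^0_t)\sum_{t_1<\cdots<t_j<t}\phi_1(h^0_{t_1})\cdots\phi_j(h^0_{t_j}),\qquad 0\le j\le k,
\]
where the $\phi_i$ are monomials, possibly constant. Lengths add under multiplication: split the product according to the relative order of the indices, and merge equal indices. Summing over $t'<t$ adds one to the length. So \eqref{eq:layer} takes length $k$ to length $3k+1$, and the output has length $D$.

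Integrating over the query leaves a linear combination of iterated sums over the context, each with at most $D$ indices. Introduce a noncommuting letter $\mathsf a_\phi$ for each monomial $\phi$ that occurs, and set all words longer than $D$ to zero. Each iterated sum is then the coefficient of a word in the ordered product $\prod_t\big(1+\sum_\phi\phi(h^0_t)\mathsf a_\phi\big)$. This has the form \eqref{eq:order}.
\end{proof}

Next we measure how much Fisher information such statistics can use. Let the $z_i$ be i.i.d.\ from a law $p$ with all moments finite, and let $s\in L^2_0(p)$. Define $I_{n,D}(p,s)$ to be the least $I\ge0$ such that
\[
\Big(\E\Big[F\sum_{i=1}^ns(z_i)\Big]\Big)^2\le I\,\Var F\qquad\text{for every $F$ of order $D$.}
\]
Cauchy--Schwarz gives $I_{n,D}(p,s)\le n\|s\|^2$.

We apply this definition to the score for rotating the task. Let $x$ be Gaussian or bounded. For $R\in SO(d)$, let $p_R$ be the law of $(x,f_R(x)+\epsilon)$. Put $\Omega_j=e_je_1^\top-e_1e_j^\top$ for $2\le j\le d$. Call the family $(f_R)$ \emph{regular} if the following two conditions hold:
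\begin{itemize}
\item For some $K$, we have $|f_R(x)|\le K(1+\|x\|)$ and $|f_R(x)-f_{R'}(x)|\le K\|R-R'\|(1+\|x\|)$.
\item For every $R$ and $j$, the derivative $\dot f_{R,j}(x)=\frac{d}{d\theta}f_{Re^{\theta\Omega_j}}(x)\big|_{\theta=0}$ exists for almost every $x$.
\end{itemize}
The corresponding scores are $s_{R,j}=\dot f_{R,j}(x)\,\epsilon/\sigma^2$.

\begin{lemma}\label{lem:rotation}
Suppose a regular family has $I_{n,D}(p_R,s_{R,j})\le I$ for all $R$ and $j$. Let $R$ be Haar distributed, and draw the context from $p_R^n$. If every linear functional of $u\in\R^d$ has order $D$, then for every $b\ge0$,
\[
\E\|u-bRe_1\|^2\ge\frac{b^2}{1+I/(d-1)} .
\]
\end{lemma}

The central step is that the usable information stops growing at $n\approx D^2$.

\begin{lemma}\label{lem:gaussian}
Fix $w\ne0$ and a unit vector $v\perp w$. Let $p$ be the law of $(x,w^\top x+\epsilon)$, and let $s=(v^\top x)\epsilon/\sigma$. Then
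\[
I_{n,D}(p,s)\le C(1+\|w\|^2/\sigma^2)^5\min\{n,D^2\}.
\]
\end{lemma}

\textbf{Proof Strategy for Lemma~\ref{lem:gaussian}.} Rotating $w$ changes neither the law of $x$ nor the law of $y$. Its effect on $F$ is therefore that of perturbing two adjacent tokens together. Now consider perturbing two \emph{different} examples, separated by a gap of $t$ examples. The response of $\E F$ is a polynomial in $t$ of degree at most $D$. Up to correction terms, the two tokens of one example behave like the gap $t=-1$. A polynomial that is large at $-1$ must be large at about $n/D^2$ actual gaps, and each of these contributes to $\Var F$.

To control the correction terms, fix a representation \eqref{eq:order} and put
\[
\mu=\E P(z),\qquad Z(z)=P(z)\mu^{-1}-1,\qquad \tau=\sqrt{288D^2/n}.
\]
For $T\in L^2_0(p)^{\otimes k}$, define
\[
[T]=\int T(z_1,\ldots,z_k)\,Z(z_1)\cdots Z(z_k)\,dp^k ,
\]
with $[T]=T\cdot1$ if $k=0$. For $a\in\alg$, define
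\[
\cost(a)=\inf\Big\{\sum_{k=0}^D\tau^k\|T_k\|\ :\ a=\sum_{k=0}^D[T_k],\quad T_k\in L^2_0(p)^{\otimes k}\Big\},
\]
where $\inf\emptyset=\infty$. Thus when $\tau$ is small, it is cheaper to produce an element by perturbing several examples than by perturbing one.

\begin{lemma}\label{lem:cost}
If $\tau\le1$, then $\big|\E[F\sum_is(z_i)]\big|\le\tau^{-1}\cost([s])\sqrt{n\Var F}$.
\end{lemma}

The trivial bound $\cost([s])\le\tau\|s\|$ recovers Cauchy--Schwarz. We need $\cost([s])=O(\tau^2)$. The next lemma supplies this, and it is where the separation of the tokens is used. It includes a truncation because Gaussian likelihood ratios are unbounded.

\begin{lemma}\label{lem:split}
Let $r=2$, let $p$ have density $\lambda_0$ with respect to the product of its marginals, and suppose $\E[s\mid x]=\E[s\mid y]=0$. Let $B=B_x\times B_y$ satisfy the following conditions:
\begin{enumerate}
\item $p(B)\ge1/2$, $\ p(B\mid x)\ge1/3$ on $B_x$, and $p(B\mid y)\ge1/3$ on $B_y$.
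\item $9\lambda_0\le\Lambda$ on $B$.
\item Under $p(\cdot\mid B)$, any square-integrable functions of $x$ and of $y$ have correlation at most $\rho<1$.
\end{enumerate}
Put $\gamma=(1-\rho^2)^{-1/2}$. If $\tau\gamma^2\sqrt\Lambda\le1/12$, then
\[
\cost([s])\le C\Big(\tau\gamma\|s\one_{B^c}\|+\tau^2\gamma^2\sqrt{\E[s^2\lambda_0]}\Big).
\]
\end{lemma}

Lemma~\ref{lem:gaussian} follows by taking $B$ as large as the last condition permits. Appendix~\ref{app:linear} proves all the lemmas not proved above.

\textbf{Finishing the Proof of Theorem~\ref{thm:main}.} Condition on $\|w\|=b$, so that $w=bRe_1$ with $R$ Haar distributed. The scores of $f_R(x)=b(Re_1)^\top x$ are $b/\sigma$ times those in Lemma~\ref{lem:gaussian}, with $v=Re_j$. By Lemmas~\ref{lem:order}--\ref{lem:gaussian}, the conditional excess loss is at least $b^2/(1+A_b)$, where
\[
A_b=\frac{CNb^2(1+b^2/\sigma^2)^5}{(d-1)\sigma^2}.
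\]
We have $\E b^2=d$ and $\E b^{2k}\le(2k-1)!!\,d^k$. Cauchy--Schwarz therefore gives
\[
\opt(n,L)\ge\frac{(\E b^2)^2}{\E[b^2(1+A_b)]}\ge\frac{d}{1+CN(1+d/\sigma^2)^5/\sigma^2}.
\]
Since $(d+1+\sigma^2)/\sigma^2\le2(1+d/\sigma^2)$, the lower bound follows. \qed

\textbf{Scope of the Lower Bound.} The architecture enters only through Lemma~\ref{lem:order}. Its proof is unchanged if a token may attend to itself. Additive positional encodings that are polynomials in $t$ of degree at most $g$ have length $g$, so with them the lower bound holds with $(g+1)^29^L$ in place of $9^L$. Some restriction on positional information is necessary. One-hot positions or a two-tap convolution can copy $x_i$ into the next token, after which one layer achieves $\gd(n)$.

\section{Results for Nonlinear Target Functions}\label{sec:nonlinear}

On merged tokens, replacing the linear target by a symmetric nonlinear one does not change the optimal one-layer algorithm \citep[Theorem 3]{mahankali}. We show that it does not change the price of separating the tokens either.

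\textbf{Data Distribution.} Let $y_i=f(x_i)+\epsilon_i$, where $f$ is drawn once per prompt and everything else is as in Section~\ref{sec:setup}. Let $\beta_f=\E_x[xf(x)]$ be the linear part of $f$.

\begin{assumption}\label{ass}
The function $f$ is almost surely Lipschitz, $\E_{f,x}f(x)^4<\infty$, and $f\circ R$ has the same law as $f$ for each rotation $R$. With positive probability, both $\beta_f\ne0$ and $\E_x\exp(7f(x)^2/\sigma^2)<\infty$.
\end{assumption}

This covers fully connected networks of any depth and width with independent $\calN(0,1)$ weights, a Lipschitz activation and a linear last layer, provided $\beta_f$ is not almost surely zero. For the last condition, note that shrinking the last layer makes the exponential moment finite and keeps $\beta_f$ nonzero.

\begin{theorem}[Optimal Error for Nonlinear Targets]\label{thm:nonlinear}
Under Assumption~\ref{ass}, there are $c,C>0$, depending only on $d$, $\sigma$ and the law of $f$, such that for all $n,L\ge1$,
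\[
\frac{c}{\min\{n,9^L\}}\le\inf\E\|u-\beta_f\|^2\le\frac{C}{\min\{n,9^L\}} .
\]
The infimum is over all $L$-layer transformers.
\end{theorem}

The quantity $\E\|u-\beta_f\|^2$ is the part of the excess loss that lies along linear functions of the query. On merged tokens, one layer makes it $O(1/n)$. For the lower bound we replace Lemma~\ref{lem:gaussian} by the following statement, which holds for any number $r\ge2$ of tokens per example.

\begin{lemma}\label{lem:several}
Let $p$ have a positive density $\pi$ with respect to a product probability measure $\nu=\nu_1\otimes\cdots\otimes\nu_r$. Suppose $s\pi\in L^4(\nu)$, $1/\pi\in L^2(\nu)$, and $s$ has conditional mean zero under $p$ given any $r-1$ of the tokens. Then
\[
I_{n,D}(p,s)\le C\,n\min\{1,D^2/n\}^{r-1},
\]
where $C$ depends only on $r$, $\|s\pi\|_{L^4(\nu)}$ and $\|1/\pi\|_{L^2(\nu)}$.
\end{lemma}

These moment conditions fail for linear targets with large $\|w\|/\sigma$, which is why Theorem~\ref{thm:main} needs Lemma~\ref{lem:split}. The proofs for this section are in Appendix~\ref{app:nonlinear}.

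\section{Results for Inputs Spread over Several Tokens}\label{sec:several}

So far a longer context has at worst been of no further use. When more than two tokens must be combined, it becomes harmful.

\textbf{Data Distribution.} We use a continuous version of modular addition with an unknown offset. Identify $\R^2$ with $\mathbb C$. An input consists of $q$ independent uniform points $x^1,\ldots,x^q$ of the unit circle, and $\Phi(x)=x^1x^2\cdots x^q$ is their product. The task vector $w$ is uniform on the unit circle, and
\[
y=\sqrt2\operatorname{Re}\big(\bar w\,\Phi(x)\big)+\epsilon .
\]
Each example is presented as the $q+1$ tokens $x^1,\ldots,x^q,y$, each type with its own embedding. The query is given as the single token $\Phi(x_{n+1})$, so any difficulty comes from learning $w$. Let $\opt_q(n,L)$ be the optimal excess loss. Predicting zero has excess loss $1$.

\begin{theorem}[Optimal Loss with $q$ Input Tokens]\label{thm:several}
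For $q\ge1$ and $\sigma>0$, there are $c,C>0$, depending only on $q$ and $\sigma$, such that for all $n\ge1$ and $L\ge q+2$,
\[
\frac1{1+CN_q}\le\opt_q(n,L)\le\frac1{1+cN_q},\qquad N_q=n\min\{1,9^L/n\}^q .
\]
\end{theorem}

For example, $N_2=\min\{n,81^L/n\}$. The optimal excess loss falls to order $9^{-L}$ at $n=9^L$, returns to constant order at $n=81^L$, and tends to $1$ as $n\to\infty$. In particular, no choice of weights lets the transformer learn from the first $9^L$ examples and ignore the rest. The lower bound combines Lemmas~\ref{lem:rotation} and~\ref{lem:several}, and the upper bound chains $q$ copies of the filter. See Appendix~\ref{app:several}.

\section{Conclusion}

For linear self-attention, merging each input with its label does work that otherwise takes about $\log_9n$ layers, and width cannot replace those layers. With separate tokens, the effective sample size of a fixed-depth model saturates when two tokens must be combined, and can vanish when three or more must be.

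We have determined the effective sample size up to constants, and have not identified the exact minimizer or studied training. The power of $1+d/\sigma^2$ in Theorem~\ref{thm:main} is not optimized. It would be interesting to find the trade-off between depth and width below width $3^L$, and the corresponding law for rotary positional encodings.

\appendix

\section{Missing Proofs from Section~\ref{sec:linear}}\label{app:linear}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
The product vanishes for $m\ge n-1$, so we may assume $m\le n-1$. Let $Q_j$ be the Hahn polynomial of degree $j$ with parameters $(0,1,n-1)$. By \citep[Section 9.5]{kls}, $Q_j(0)=1$ and
\[
\sum_{l=0}^{n-1}(n-l)Q_i(l)Q_j(l)=c_j\delta_{ij},\qquad c_j=\frac{(n+j+1)!\,(n-1-j)!}{(2j+2)\,((n-1)!)^2}.
\]
Take $\kappa=\big(\sum_{j\le m}Q_j/c_j\big)/\sum_{j\le m}c_j^{-1}$. Then $\kappa(0)=1$ and $1/W=\sum_{j\le m}c_j^{-1}$. With $a_j=\prod_{i=1}^j\frac{n-i}{n+i}$, we have $n^2/c_j=n(a_j-a_{j+1})$, so the sum telescopes to the stated formula. The inequality follows from $\frac{n-i}{n+i}\le e^{-2i/n}$ and $1-e^{-t}\ge\frac12\min\{1,t\}$.
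\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rotation}]
Let $\psi_j(R)=\E_R[u^\top Re_j]$. The likelihood ratio of the context under $Re^{\theta\Omega_j}$ and $R$ is $\exp\sum_i(\epsilon_i\delta_i-\delta_i^2/2)/\sigma^2$, where $\delta_i$ is the change in $f(x_i)$ and $|\delta_i|\le K|\theta|(1+\|x_i\|)$. For $|\theta|\le\theta_0$, its difference quotient is bounded by a function of polynomial growth times $\exp\big(K\theta_0\sum_i|\epsilon_i|(1+\|x_i\|)/\sigma^2\big)$. For small $\theta_0$ this is square-integrable, uniformly in $R$. We may therefore differentiate under both $\E_R$ and the Haar integral.

The Haar integral of $\psi_j(Re^{\theta\Omega_j})$ does not depend on $\theta$, and $\Omega_je_j=-e_1$. Hence
\[
A:=\E[u^\top Re_1]=\E\Big[(u^\top Re_j)\sum_is_{R,j}(z_i)\Big].
\]
Apply the definition of $I_{n,D}$ for each fixed $R$, followed by Jensen's inequality. This gives $A^2\le I\,\E(u^\top Re_j)^2$ for each $j\ge2$. We may assume $I>0$, by letting $I\downarrow0$ otherwise. Then
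\[
\E\|u-bRe_1\|^2\ge(A-b)^2+(d-1)A^2/I ,
\]
and minimizing over $A$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
By independence,
\begin{equation}\label{eq:response}
\E\Big[F\sum_is(z_i)\Big]=\sum_{i=1}^n\ell\big(\mu^{i-1}[s]\mu^{n-i+1}\big).
\end{equation}
Since $[s]\in\nil$, any decomposition $[s]=\sum_k[T_k]$ has $T_0=0$. So it suffices to show that for $1\le k\le D$ and $T\in L^2_0(p)^{\otimes k}$, replacing $[s]$ by $[T]$ in \eqref{eq:response} gives at most $\tau^{k-1}\|T\|\sqrt{n\Var F}$ in absolute value.

For integers $t_0,\ldots,t_k$, define
\[
\Psi(t_0,\ldots,t_k)=\int T(z_1,\ldots,z_k)\,\ell\big(\mu^{t_0}P(z_1)\mu^{t_1}\cdots P(z_k)\mu^{t_k}\big)\,dp^k .
\]
For every integer $t$, including negative ones, $\mu^t=\sum_{j\le D}\binom tj(\mu-1)^j$. Since $\nil^{D+1}=0$, the function $\Psi$ is a polynomial of total degree at most $D$. Because $T$ is centered in each argument, each $Z$ in $[T]$ may be replaced by $P\mu^{-1}$. The sum to be bounded is therefore $\sum_{i=1}^n\Psi(i-1,-1,\ldots,-1,n-i)$.

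For $1\le j\le k$, let $S_j$ be the sum of $\Psi^2$ over the points with $t_1=\cdots=t_{k-j}=-1$ whose other $j+1$ coordinates are nonnegative integers with total $n-j$. By Cauchy--Schwarz, our sum is at most $\sqrt{nS_1}$ in absolute value. At the other end,
\[
S_k=\sum_{i_1<\cdots<i_k}\big(\E[F\,T(z_{i_1},\ldots,z_{i_k})]\big)^2\le\|T\|^2\Var F
\]
by Bessel's inequality, since these test functions are centered and pairwise orthogonal. It remains to prove $S_{j-1}\le\tau^2S_j$ for $2\le j\le k$.

For an integer $t\le n-j$, let $\Gamma(t)$ be the sum of $\Psi^2$ over the points with $t_1=\cdots=t_{k-j}=-1$ and $t_{k-j+1}=t$ whose other $j$ coordinates are nonnegative integers with total $n-j-t$. Then
\[
\Gamma(t)\ge0,\qquad \Gamma(-1)=S_{j-1},\qquad\sum_{t=0}^{n-j}\Gamma(t)=S_j .
\]
For $M\ge0$ we have the identity $\sum_{v_1+\cdots+v_j=M}\prod_i\binom{v_i}{a_i}=\binom{M+j-1}{a_1+\cdots+a_j+j-1}$. It shows that $\Gamma$ agrees with a polynomial of degree at most $2D+j-1\le3D$.

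Let $\Gamma_*$ be the maximum of $|\Gamma|$ on $[-1,n-j]$. This interval has length at least $n/2$, because $n\ge288D^2$. Markov's inequality states that a polynomial $g$ of degree $m$ on an interval of length $l$ satisfies $\|g'\|_\infty\le2m^2\|g\|_\infty/l$. Thus $|\Gamma'|\le36D^2\Gamma_*/n$. It follows that $|\Gamma|\ge\Gamma_*/2$ on a subinterval of length $n/(72D^2)=4/\tau^2$. That subinterval contains at least $4/\tau^2-2\ge2/\tau^2$ nonnegative integers. Hence $S_j\ge\Gamma_*/\tau^2\ge S_{j-1}/\tau^2$.
\end{proof}

\textbf{Costs of Linear Maps.} We extend the definition of cost to a bounded linear map $V$ from a Hilbert space $H$ to $\alg$. Let $\cost(V)$ be the infimum of $\sum_{k\le D}\tau^k\|T_k\|_{\rm op}$ over bounded operators $T_k:H\to L^2_0(p)^{\otimes k}$ with $V(g)=\sum_k[T_kg]$ for all $g$. Elements of $\alg$ are the case $H=\R$.

Write $V\cdot V'$ for the map $g\otimes g'\mapsto V(g)V'(g')$ on the Hilbert tensor product, and write $V^2=V\cdot V$. We have $[T\otimes T']=[T][T']$, and $[T]=0$ for tensors with more than $D$ arguments. Therefore cost is subadditive, and
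\begin{equation}\label{eq:rules}
\cost(V\cdot V')\le\cost(V)\cost(V'),\qquad\cost(V\circ K)\le\cost(V)\|K\|_{\rm op}.
\end{equation}
For $a\in\nil$ with $\cost(a)<1$, the geometric series gives $\cost((1+a)^{-1})\le1/(1-\cost(a))$.

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Let $\hat p=p(\cdot\mid B)$, with expectation $\Eh$. Its density with respect to the product of its own marginals is
\[
\lambda=\frac{p(B)\lambda_0}{p(B\mid x)\,p(B\mid y)}\le9\lambda_0\le\Lambda .
\]
In particular $\Lambda\ge1$, so $\tau\le1/12$.

\textbf{Separating the Two Tokens.} Put $\alpha_1=\Eh P_1(x)$ and $\alpha_2=\Eh P_2(y)$, and define
\[
X=P_1(x)\alpha_1^{-1}-1,\qquad Y=\alpha_1P_2(y)\alpha_2^{-1}\alpha_1^{-1}-1,\qquad\Delta=\alpha_1\alpha_2\mu^{-1}.
\]
Then $X$ and $Y$ lie in $\nil$, have mean zero under $\hat p$, and satisfy
\begin{equation}\label{eq:factor}
1+Z=(1+X)(1+Y)\Delta .
\end{equation}

Let $H=L^2_0(\hat p)$, and let $H_x$ and $H_y$ be its subspaces of functions of $x$ and of $y$. For $\phi\in H_x$ and $\psi\in H_y$, condition 3 gives
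\begin{equation}\label{eq:angle}
\max\{\|\phi\|,\|\psi\|\}\le\gamma\|\phi+\psi\| .
\end{equation}
So $H_x+H_y$ is a closed direct sum. Let $\Pi$ be the orthogonal projection onto it. Let $J_x$ and $J_y$ be the adjoints of the maps sending $g$ to the $H_x$ and $H_y$ components of $\Pi g$. Both have norm at most $\gamma$. Define $S:H\to\nil$ by $S(g)=\Eh[g(X+Y)]$. Then
\[
S(\Pi g)=S(g),\qquad S(J_xg)=\Eh[gX],\qquad S(J_yg)=\Eh[gY].
\]

For $g\in L^2(\hat p)$, project $g\lambda\in L^2(\hat p_x\otimes\hat p_y)$ orthogonally onto $H_x\otimes H_y$, apply $J_x\otimes J_y$, and call the result $Kg$. The coordinates of $XY$ lie in $H_x\otimes H_y$, so
\begin{equation}\label{eq:K}
\Eh[gXY]=S^2(Kg),\qquad\|Kg\|\le\gamma^2\sqrt{\Eh[g^2\lambda]}\le\gamma^2\sqrt\Lambda\,\|g\| .
\end{equation}

For $g\in H$, let $\iota g=g\one_B/p(B)\in L^2_0(p)$. Also let $\delta=\one_B/p(B)-1$. Then $\|\iota\|\le\sqrt2$ and $\|\delta\|\le1$. Integrating \eqref{eq:factor} against $g\,d\hat p$ and against $d\hat p$ yields
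\begin{equation}\label{eq:two}
[\iota g]=\big(S(g)+S^2(Kg)\big)\Delta,\qquad1+[\delta]=\big(1+S^2(K1)\big)\Delta .
\end{equation}

\textbf{Bounding the Cost of $S$.} Let $U(g)=[\iota g](1+[\delta])^{-1}$. Then $\cost(U)\le\sqrt2\tau/(1-\tau)\le2\tau$. Eliminating $\Delta$ from \eqref{eq:two} shows that $S$ is a fixed point of the map $\Theta$ defined by
\[
\Theta(V)(g)=U(g)\big(1+V^2(K1)\big)-V^2(Kg).
\]
If $V-S$ takes values in $\nil^j$ with $j\ge1$, then $\Theta(V)-S$ takes values in $\nil^{j+1}$. So iterating $\Theta$ from $V=0$ reaches $S$ after $D$ steps. If $\cost(V)\le3\tau$, then \eqref{eq:rules} and \eqref{eq:K} give
\[
\cost(\Theta(V))\le2\tau+9\tau^2\gamma^2\sqrt\Lambda\,(1+2\tau)\le2\tau+\tfrac34\cdot\tfrac76\,\tau\le3\tau .
\]
Hence $\cost(S)\le3\tau$. It follows that $\cost(S^2(K1))\le1/16$, and the second identity in \eqref{eq:two} gives $\cost(\Delta)\le2$. The first identity now gives, for every $g\in H$,
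\begin{equation}\label{eq:costg}
\cost([\iota g])\le6\tau\|\Pi g\|+18\tau^2\|Kg\| .
\end{equation}

\textbf{Applying the Bound to the Score.} Put $e_B=\|s\one_{B^c}\|$ and $g=s-\Eh s\in H$. Since $\E s=0$, we have $|\Eh s|\le\sqrt2e_B$. Write $s=p(B)\iota g+s'$. Then $s'=s\one_{B^c}+(\Eh s)\one_B$ is centered and has norm at most $2e_B$, so $\cost([s'])\le2\tau e_B$.

Take $\phi\in H_x$ and extend it by zero outside $B_x$. Condition 1 gives $\E\phi^2\le3p(B)\|\phi\|^2$. Since $\E[s\mid x]=0$,
\[
|\Eh[g\phi]|=\frac{|\E[s\phi\one_{B^c}]|}{p(B)}\le\sqrt6\,e_B\|\phi\| .
\]
The same holds on $H_y$. By \eqref{eq:angle}, $\|\Pi g\|\le2\sqrt6\gamma e_B$. Finally, \eqref{eq:K} gives
\[
\|Kg\|\le\gamma^2\Big(\sqrt{18\,\E[s^2\lambda_0]}+\sqrt{2\Lambda}\,e_B\Big).
\]
Substituting these two bounds in \eqref{eq:costg} and using $\tau\gamma^2\sqrt\Lambda\le1/12$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gaussian}]
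Let $\zeta_1=w^\top x/\|w\|$ and $\zeta_2=y/\sqrt{\|w\|^2+\sigma^2}$. These are standard Gaussians whose correlation $\rho$ satisfies $\gamma^2=(1-\rho^2)^{-1}=1+\|w\|^2/\sigma^2$. The component of $x$ orthogonal to $w$ is independent of $(\zeta_1,\zeta_2,\epsilon)$.

Put $C_1=288\cdot9\cdot144$. If $n\le8C_1\gamma^5D^2$, the bound $I_{n,D}\le n$ suffices. Otherwise define $a$ and $\omega>0$ by
\[
a=\frac12-\frac1{8\gamma^2},\qquad e^{a\omega^2}=\frac{n}{C_1\gamma^5D^2}.
\]
Then $a\ge\rho/(1+\rho)$ and $\omega\ge2$. We verify the hypotheses of Lemma~\ref{lem:split} for $B=\{|\zeta_1|\le\omega,\ |\zeta_2|\le\omega\}$. The conditional means of $s$ vanish because $\epsilon$ is independent of $x$, and $v^\top x$ is independent of $(y,\epsilon)$.

\textbf{Condition 1.} A union bound gives $p(B)\ge1/2$. Given one of $\zeta_1,\zeta_2$ in $[-\omega,\omega]$, the other is Gaussian with mean in that interval and variance at most $1$. So it lies in the interval with probability at least $\Pr(0\le\calN(0,1)\le2)>1/3$.

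\textbf{Condition 2.} Using $2\zeta_1\zeta_2\le\zeta_1^2+\zeta_2^2$,
\begin{equation}\label{eq:lr}
\lambda_0=\gamma\exp\frac{2\rho\zeta_1\zeta_2-\rho^2(\zeta_1^2+\zeta_2^2)}{2(1-\rho^2)}\le\gamma\exp\frac{\rho(\zeta_1^2+\zeta_2^2)}{2(1+\rho)} .
\end{equation}
We may therefore take $\Lambda=9\gamma e^{a\omega^2}$, which makes $\tau\gamma^2\sqrt\Lambda=1/12$.

\textbf{Condition 3.} It suffices to consider functions of $\zeta_1$ and $\zeta_2$. By symmetry, the operator $\mathsf T\psi(\zeta_1)=\Eh[\psi(\zeta_2)\mid\zeta_1]$ is self-adjoint on the centered functions of their common marginal. We must show $\|\mathsf T\|\le\rho$. Differentiation gives
\[
(\mathsf T\psi)'(\zeta_1)=\frac{\rho}{1-\rho^2}\operatorname{Cov}_{\hat p}\big(\psi(\zeta_2),\zeta_2\mid\zeta_1\big).
\]
This covariance is at most $\Lip(\psi)\Var_{\hat p}(\zeta_2\mid\zeta_1)$ in absolute value. Conditioning a Gaussian on an interval does not increase its variance \citep{bl}, so $\Lip(\mathsf T\psi)\le\rho\Lip(\psi)$. For centered Lipschitz $\psi$ of norm one, the spectral theorem and Jensen's inequality give
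\[
\|\mathsf T\psi\|^{2j}\le\langle\psi,\mathsf T^{2j}\psi\rangle\le2\omega\rho^{2j}\Lip(\psi).
\]
Letting $j\to\infty$ gives $\|\mathsf T\psi\|\le\rho$. Lipschitz functions are dense, so condition 3 holds.

\textbf{The Two Error Terms.} Write $\xi=\epsilon/\sigma$. The covariance of $(\zeta_1,\zeta_2)$ has largest eigenvalue $1+\rho$, so $\zeta_1^2+\zeta_2^2\le(1+\rho)(\zeta_1^2+\xi^2)$. By \eqref{eq:lr},
\[
\E[s^2\lambda_0]\le\gamma\,\E\big[\xi^2e^{\rho(\zeta_1^2+\xi^2)/2}\big]=\gamma(1-\rho)^{-2}\le4\gamma^5 .
\]
For jointly Gaussian standard variables $\xi$ and $\zeta$, we have $\E[\xi^2e^{a\zeta^2}]\le(1-2a)^{-3/2}=8\gamma^3$. Hence
\[
\|s\one_{B^c}\|^2\le e^{-a\omega^2}\E\big[\xi^2(e^{a\zeta_1^2}+e^{a\zeta_2^2})\big]\le16C_1\gamma^8D^2/n .
\]
Lemma~\ref{lem:split} gives $\cost([s])\le C\gamma^5\tau^2$ for every representation \eqref{eq:order}. Lemma~\ref{lem:cost} then gives $I_{n,D}\le C\gamma^{10}n\tau^2\le C\gamma^{10}D^2$.
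\end{proof}

\section{Missing Proofs from Section~\ref{sec:nonlinear}}\label{app:nonlinear}

\begin{proof}[Proof of Lemma~\ref{lem:several}]
Put $A=\|1/\pi\|_{L^2(\nu)}\ge1$. Cauchy--Schwarz gives $\|s\|_{L^2(p)}^2\le A\|s\pi\|_{L^4(\nu)}^2$. So the bound $I_{n,D}\le n\|s\|^2$ suffices unless $\tau\le1/(2\sqrt A)$, which we now assume.

Let $\alpha_l=\int P_l\,d\nu_l$ and $\Delta=\alpha_1\cdots\alpha_r\mu^{-1}$. Then $\Delta=\int(1+Z)\,d\nu=1+[1/\pi-1]$. Since $\|1/\pi-1\|_{L^2(p)}^2\le A$, we have $\cost(\Delta^{-1})\le2$. Define
\[
\bar P_l(z^l)=\E_\nu[1+Z\mid z^l]=\alpha_1\cdots\alpha_{l-1}P_l(z^l)\alpha_{l+1}\cdots\alpha_r\mu^{-1}.
\]
The factors $\alpha_l$ cancel in the following product, giving
\begin{equation}\label{eq:telescope}
\bar P_1(z^1)\,\Delta^{-1}\,\bar P_2(z^2)\,\Delta^{-1}\cdots\Delta^{-1}\,\bar P_r(z^r)=1+Z(z).
\end{equation}

Now take the $l$-th token from the $l$-th of $r$ examples, and set
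\[
T(z_1,\ldots,z_r)=\frac{(s\pi)(z_1^1,\ldots,z_r^r)}{\pi(z_1)\cdots\pi(z_r)} .
\]
The hypothesis on $s$ says that $\int s\pi\,d\nu_l=0$ for each $l$. Thus $T$ is centered in each argument under $p$. With $\chi_l(z^l)=\E_\nu[1/\pi\mid z^l]$, Cauchy--Schwarz and independence under $\nu$ give
\[
\|T\|^2=\int(s\pi)^2\prod_l\chi_l\,d\nu\le\|s\pi\|_{L^4(\nu)}^2A^r .
\]
Integrating \eqref{eq:telescope} against $s\pi\,d\nu$ gives
\[
[s]=\int T\,(1+Z(z_1))\Delta^{-1}\cdots\Delta^{-1}(1+Z(z_r))\,dp^r .
\]
Since $T$ is centered, each $1+Z$ may be replaced by $Z$. Thus $[s]=(V\cdot\Delta^{-1}\cdot V\cdots\Delta^{-1}\cdot V)(T)$, where $V(g)=[g]$ has cost at most $\tau$. By \eqref{eq:rules}, $\cost([s])\le2^{r-1}\tau^r\|T\|$. Lemma~\ref{lem:cost} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonlinear}]
Write $N=\min\{n,9^L\}$.

\textbf{Lower Bound.} By rotation invariance, we may generate the target as $f_R=f_0\circ R^\top$, where $f_0$ has the law of $f$ and $R$ is an independent Haar rotation. Fix an $f_0$ satisfying the last condition of Assumption~\ref{ass}, and choose coordinates so that $\beta_{f_0}=be_1$ with $b>0$. Then $\beta_{f_R}=bRe_1$. The family is regular, since Lipschitz functions are differentiable almost everywhere. Neither marginal of $p_R$ depends on $R$. Differentiating the mean of a bounded function of $x$ or of $y$ therefore gives $\E[s_{R,j}\mid x]=\E[s_{R,j}\mid y]=0$.

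Take $\nu=\calN(0,I_d)\otimes\calN(0,\sigma^2)$, so that $\pi=\exp((yf_R-f_R^2/2)/\sigma^2)$. Gaussian integration in $y$ gives
\[
\E_\nu\pi^{-2}=\E_xe^{3f_R^2/\sigma^2},\qquad
\E_\nu(s_{R,j}\pi)^4=\sigma^{-8}\,\E_\nu\big[\dot f_{R,j}^4\,(y+3f_R)^4e^{6f_R^2/\sigma^2}\big].
\]
Both are independent of $R$. Both are finite by H\"older's inequality, since $f_R$ and $\dot f_{R,j}$ grow at most linearly. By Lemmas~\ref{lem:order}, \ref{lem:rotation} and~\ref{lem:several}, the error conditional on $f_0$ is at least
\[
\frac{b^2}{1+C(f_0)N}\ge\frac1N\cdot\frac{b^2}{1+C(f_0)}
\]
for some finite $C(f_0)$. Averaging over $f_0$ proves the lower bound.

\textbf{Upper Bound.} For $L\le2$, take $u=0$. For $L\ge3$, run the construction of Section~\ref{sec:linear} with $L-1$ layers. We also center the labels, because $f$ may have a nonzero mean. Add a coordinate that indicates label tokens, and use it as a second value in the last head. The query then holds both $G^\top x_{n+1}$ and $G_0^\top x_{n+1}$, where $G_0=\sum_{i\le j}\kappa(j-i)x_i$. One more layer, with key $1$, query $G_0^\top x_{n+1}$ and value $y$, multiplies the latter by $\sum_jy_j$. We can thus realize $u=(G-\bar yG_0)/n$, where $\bar y$ is the average label.

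With $\bar f=\E_xf(x)$,
\[
n(u-\beta_f)=\sum_j\big((y_j-\bar f)x_j-\beta_f\big)+\sum_{i<j}\kappa(j-i)(y_j-\bar f)x_i-(\bar y-\bar f)G_0 .
\]
Given $f$, each of the first two sums has orthogonal terms. Their second moments are therefore $O(n)$ and $O(W)$. For the third term, $\E(\bar y-\bar f)^4=O(n^{-2})$, while $G_0$ is a centered Gaussian vector with $\E\|G_0\|^2\le dnW$. By Cauchy--Schwarz, its second moment is also $O(W)$. Hence $\E\|u-\beta_f\|^2=O(W/n^2)$, which is $O(1/N)$ by Lemma~\ref{lem:filter}.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:several}}\label{app:several}

\begin{proof}[Proof of Theorem~\ref{thm:several}]
\textbf{Lower Bound.} The vector $\sqrt2\Phi(x_{n+1})\in\R^2$ has identity covariance. So the excess loss is at least $\E\|u-w\|^2$, where $u=\E[\sqrt2\Phi(x_{n+1})\hat y\mid\text{context}]$. The proof of Lemma~\ref{lem:order} applies with $r=q+1$.

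Write $w=Re_1$ with $R\in SO(2)$. This gives a regular family. The law of any $q$ of the $q+1$ tokens does not depend on $w$. If $y$ is omitted this is immediate. If $x^l$ is omitted, a rotation of $w$ can be absorbed into the uniform variable $x^l$. So the score has conditional mean zero given any $q$ tokens.

Let $\nu$ be the product of the input laws and $\calN(0,\sigma^2)$. The target and its derivative are bounded by $\sqrt2$, so the two norms in Lemma~\ref{lem:several} are bounded in terms of $\sigma$. Hence $I_{n,D}\le CN_q$. Lemma~\ref{lem:rotation} with $d=2$ and $b=1$ gives the lower bound.

\textbf{Construction.} Give each token type its own coordinates, which vanish on the other types, and add a constant coordinate. Write $x^{q+1}=y$. As in Section~\ref{sec:linear}, the first $L-q-2$ layers produce the polynomials in $t$ of degree at most $m=(3^{L-q-2}-1)/2$. The next layer has one head for each data coordinate, with that coordinate as query, key $1$, and these polynomials as values. After it, the product of any data coordinate with any polynomial of degree at most $m$ is a linear function of the state.

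Let $\kappa$ be the filter of Lemma~\ref{lem:filter} for $(2n,m)$. Since $2n-l\ge n$ for $l<n$,
\begin{equation}\label{eq:energy}
\sum_{l=0}^{n-1}\kappa(l)^2\le8\max\{1,n/(m+1)^2\}.
\end{equation}
Let $B^1$ be the $x^1$-block. For $l=1,\ldots,q$, one layer computes
\[
B^{l+1}_t=(\text{$x^{l+1}$-block of }h_t)\cdot\sum_{t'<t}\kappa\Big(\frac{t-t'-1}{q+1}\Big)B^l_{t'} .
\]
This complex product takes two heads, one for each real coordinate of the first factor. The last layer has key $B^{q+1}$, query $\Phi(x_{n+1})$ and a constant value. It realizes $u=\eta G$, where
\[
G=\sum_{i_1\le\cdots\le i_q\le j}\kappa(i_2-i_1)\cdots\kappa(j-i_q)\ y_j\prod_{l=1}^qx^l_{i_l}.
\]

\textbf{Computing the Loss.} Fix $w$, and call a term diagonal if $i_1=\cdots=i_q=j$. Diagonal terms have mean $w/\sqrt2$, and the others have mean zero. To find the inner product of the terms indexed by $(i,j)$ and $(i',j')$, expand
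\[
y_j=\big(\bar w\Phi(x_j)+w\overline{\Phi(x_j)}\big)/\sqrt2+\epsilon_j .
\]
A monomial in independent uniform points of the circle has mean zero unless all its exponents vanish. If $j=j'$, this forces $i=i'$, and the inner product is $1+\sigma^2$ times the squared weight. If $j\ne j'$, then either both terms are diagonal, or $i_l=j'$ and $i'_l=j$ for all $l$. The second case is impossible, because $i_l\le j$ and $i'_l\le j'$. Therefore
\[
\E G=\frac{nw}{\sqrt2},\qquad\E|G|^2=\frac{n(n-1)}2+(1+\sigma^2)W_q ,
\]
where $W_q\le n\big(\sum_{l<n}\kappa(l)^2\big)^q$ is the sum of the squared weights. Optimizing $\eta$ gives excess loss at most
\[
\Big(1+\frac{n^2}{2(1+\sigma^2)W_q}\Big)^{-1}.
\]
By \eqref{eq:energy}, $n^2/W_q\ge cN_q$, which completes the proof.
\end{proof}

\end{document}
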